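# On the Clarke Subdifferential of a Minimal Time Function at Points Outside the Target Set: the Role of Compactness of the Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be the minimal time function of a target $S$ and a convex dynamics $\Omega\ni0$ in a Hausdorff topological vector space, and let $0<r=T(\bar x)<\infty$. Bounkhel expressed the Clarke subdifferential of $T$ at $\bar x$ through the Clarke normal cone to the enlargement $\{T\le r\}$. He assumed that $\Omega$ is bounded, that $\bar x$ has a nearest point in $S$, and that $T$ is directionally regular, directionally Lipschitz and calm at $\bar x$. We show that directional regularity and a nearest point suffice. We then ask when the nearest point can be dispensed with for all closed targets. For a complete bounded $\Omega$ in a locally convex space, this happens exactly when $\Omega$ is compact. For a closed, possibly unbounded $\Omega$ in a separable Fréchet space, it happens exactly when the unit level set of the support function of $\Omega$ is weak star sequentially closed. The same conditions characterize the Hadamard version of the formula, which needs no regularity. For closed dynamics in Banach spaces, the Fréchet version holds for all closed targets exactly when that level set is norm closed.

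*Keywords:* Minimal time function, Clarke subdifferential, Hadamard subdifferential, directional regularity, recession cone, Josefson–Nissenzweig theorem

*Mathematics Subject Classification:* 49J52, 46A55, 90C26

## 1. Introduction

Let $E$ be a real Hausdorff topological vector space, $\Omega\subset E$ a convex set containing $0$, and $S\subset E$ a nonempty set. The minimal time function with dynamics $\Omega$ and target $S$ is
$$T(x)=T_{S,\Omega}(x):=\inf\{t>0: S\cap(x+t\Omega)\neq\emptyset\}.$$
If $\Omega$ is the unit ball of a normed space, $T$ is the distance function $d_S$. If $S=\{0\}$, then $T(-x)$ is the Minkowski gauge $\rho_\Omega(x)$.

We call $\bar x$ *admissible* if $0<r:=T(\bar x)<\infty$. For closed $S$ and bounded $\Omega$, these are the points outside $S$ from which $S$ can be reached. With $\sigma_\Omega$ the support function of $\Omega$, put
$$S(r):=\{x:T(x)\le r\},\qquad \Sigma:=\{y^*\in E^*:\sigma_\Omega(y^*)=1\},$$
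$$\pi_{S,\Omega}(\bar x):=\{u\in S:\rho_\Omega(u-\bar x)=r\}.$$
Our subject is the formula
$$\partial^C T(\bar x)=N^C(S(r);\bar x)\cap(-\Sigma), \tag{C}$$
together with its Hadamard version and, in normed spaces, its Fréchet version:
$$\partial^H T(\bar x)=K(S(r);\bar x)^-\cap(-\Sigma), \tag{H}$$
$$\partial^F T(\bar x)=N^F(S(r);\bar x)\cap(-\Sigma). \tag{F}$$

For convex targets we refer to [2, Theorem 3.5] and [6]. For nonconvex targets, (C) was studied by Burke, Ferris and Qian [5] for distance functions, and by He and Ng [10] in Banach spaces with $0\in\operatorname{int}\Omega$. Bounkhel [2, Theorem 4.8] proved it in Hausdorff topological vector spaces, for closed $S$ and bounded $\Omega$, under four assumptions:

1. $T$ is directionally regular at $\bar x$;
2. $\pi_{S,\Omega}(\bar x)\ne\emptyset$;
3. $T$ is directionally Lipschitz at $\bar x$ in a direction $u-\bar x$ with $u\in\pi_{S,\Omega}(\bar x)$;
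4. $T$ is calm at $\bar x$.

Formula (F) is known for distance functions [3] and for bounded dynamics under calmness [12, 13]. Sun and He [19] removed the calmness; see also [14]. Ivanov and Thibault [11] study Fréchet subgradients for more general convex dynamics. To our knowledge, the dynamics for which these formulas hold for every target have not been identified.

We examine each of the four assumptions.

- Assumptions 3 and 4 can always be deleted, along with the boundedness of $\Omega$ and the closedness of $S$ (Theorem 4.2).
- Assumption 2 can be deleted when $\Omega$ is compact, and for a class of unbounded dynamics. For these dynamics, (H) holds at every admissible point with none of the four assumptions (Theorems 3.2 and 4.2).
- This is sharp. For a complete bounded $\Omega$ in a locally convex space, compactness is necessary for both conclusions (Theorem 5.3). In particular, weak compactness is not enough. For closed, possibly unbounded $\Omega$ in separable Fréchet spaces, the exact condition is given in Theorem 6.2.
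- For compact $\Omega$ in a locally convex space, assumption 1 can be deleted for all closed targets only if $\Omega$ is a segment $[0,v]$, and in that case it can (Proposition 4.3).

Theorem 6.3 characterizes the closed dynamics in Banach spaces for which (F) holds for all closed targets. Section 7 contains an application to Fréchet regularity. The converse results all require local convexity, and Example 6.4 shows that separability cannot be omitted from Theorem 6.2.

## 2. Notations and Preliminaries

The assumptions on $E$, $\Omega$ and $S$ in the first sentence of the paper remain in force throughout. We write $\mathcal N(x)$ for the family of neighborhoods of $x$, $A^-$ for the negative polar of $A$, and $\psi_A$ for its indicator function. The recession cone of $\Omega$ is $\Omega_\infty:=\bigcap_{t>0}t\Omega$. A Fréchet space is a complete metrizable locally convex space.

Let $\bar x\in A\subset E$. The Bouligand cone $K(A;\bar x)$ consists of all $h$ such that, for each $H\in\mathcal N(h)$, the set $\bar x+tH$ meets $A$ for arbitrarily small $t>0$. The Clarke cone $T^C(A;\bar x)$ consists of all $h$ such that, for each $H\in\mathcal N(h)$, the set $x+tH$ meets $A$ for all $x\in A$ near $\bar x$ and all small $t>0$. We have $T^C(A;\bar x)\subset K(A;\bar x)$, and $A$ is *tangentially regular* at $\bar x$ if the two cones coincide. We put $N^C(A;\bar x):=T^C(A;\bar x)^-$.

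For a function $f$ finite at $\bar x$, let
$$f^H(\bar x;h):=\liminf_{h'\to h,\ t\downarrow0}\frac{f(\bar x+th')-f(\bar x)}t,$$
$$f^\uparrow(\bar x;h):=\sup_{H\in\mathcal N(h)}\ \limsup_{\substack{(x,\alpha)\to(\bar x,f(\bar x))\\ f(x)\le\alpha,\ t\downarrow0}}\ \inf_{h'\in H}\frac{f(x+th')-\alpha}t.$$
The sets $\partial^Hf(\bar x)$ and $\partial^Cf(\bar x)$ consist of the $x^*\in E^*$ majorized by $f^H(\bar x;\cdot)$ and $f^\uparrow(\bar x;\cdot)$, respectively. Always $f^H\le f^\uparrow$, and $f$ is *directionally regular* at $\bar x$ if the two derivatives coincide.

The Clarke cone is a closed convex cone, and the epigraph of $f^\uparrow(\bar x;\cdot)$ is the Clarke cone of $\operatorname{epi}f$ at $(\bar x,f(\bar x))$; see [16]. The proofs of these facts use neither local convexity nor closedness of the set.

To treat (H) and (F) together, let $\mathcal B$ be either the family of compact subsets of $E$ or the family of bounded subsets. We write $x^*\in\partial_{\mathcal B}f(\bar x)$ if for all $B\in\mathcal B$ and $\epsilon>0$ there are $V\in\mathcal N(0)$ and $\delta>0$ such that
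$$f(\bar x+th)\ge f(\bar x)+t(\langle x^*,h\rangle-\epsilon)\qquad(h\in B+V,\ 0<t<\delta). \tag{1}$$
Put $N_{\mathcal B}(A;\bar x):=\partial_{\mathcal B}\psi_A(\bar x)$. For compact sets, a finite covering argument gives $\partial_{\mathcal B}=\partial^H$ and $N_{\mathcal B}(A;\bar x)=K(A;\bar x)^-$. For bounded sets in a normed space, we recover the Fréchet subdifferential $\partial^F$ and the Fréchet normal cone $N^F$.

The following properties of $T$ are standard (compare [2, Lemma 3.4] and [13]).

**Lemma 2.1.** *Let $x\in E$.*

(a) *$T(x-tw)\le T(x)+t$ for $w\in\Omega$ and $t\ge0$.*

(b) *$T(x-k)\le T(x)$ for $k\in\Omega_\infty$.*

(c) *If $a,b>0$ and $T(x)<a+b$, then $T(x+aw)\le b$ for some $w\in\Omega$.*

**Proof.** Part (a) follows from $t\Omega+\tau\Omega=(t+\tau)\Omega$. For (b), apply (a) to $w=k/t$ and let $t\downarrow0$. In (c), the inclusion $\tau\Omega\subset(a+b)\Omega$ for $0<\tau<a+b$ yields $w\in\Omega$ with $x+(a+b)w\in S$, and this $w$ works. □

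## 3. The Hadamard and Fréchet cases

**Definition 3.1.** The set $\Omega$ is *$\mathcal B$-reducible* if for every $y^*\in E^*$ and every real $c>\sigma_\Omega(y^*)$ there is $Q\in\mathcal B$ with
$$\Omega\subset\operatorname{cl}(Q+\Omega_\infty)\quad\text{and}\quad\sigma_Q(y^*)\le c.$$
According to the choice of $\mathcal B$, we say *compactly reducible* or *boundedly reducible*.

This holds if $\operatorname{cl}\Omega\in\mathcal B$. It also holds if $\Omega$ is the sum of a member of $\mathcal B$ and a convex cone. For bounded $\Omega$ in a normed space, the Fréchet case of the next theorem is the result of [19].

**Theorem 3.2.** *If $\Omega$ is $\mathcal B$-reducible, then at every admissible point*
$$\partial_{\mathcal B}T(\bar x)=N_{\mathcal B}(S(r);\bar x)\cap(-\Sigma).$$
*Thus (H) holds for compactly reducible $\Omega$, and (F) holds for boundedly reducible $\Omega$ in a normed space.*

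**Proof.** Let $x^*\in\partial_{\mathcal B}T(\bar x)$. Since $T\le r+\psi_{S(r)}$ with equality at $\bar x$, we have $x^*\in N_{\mathcal B}(S(r);\bar x)$. Lemma 2.1(a) and (1) with $B=\{-w\}$, $w\in\Omega$, give $s:=\sigma_\Omega(-x^*)\le1$.

Fix $\epsilon>0$ and take $Q$ from Definition 3.1 for $y^*=-x^*$ and $c=s+\epsilon$. Choose $V$ and $\delta$ in (1) for $B=Q$, with $|x^*|\le\epsilon$ on $V$. Let $0<t<\min\{\delta,r\}$. By Lemma 2.1(c), there is $w\in\Omega$ with $T(\bar x+tw)\le r-t+\epsilon t$.

Write $w=q+v+k$ with $q\in Q$, $v\in V$ and $k\in\Omega_\infty$. Lemma 2.1(b) gives $T(\bar x+t(q+v))\le r-t+\epsilon t$. Hence, by (1),
$$1-2\epsilon\le\langle -x^*,q+v\rangle\le s+2\epsilon.$$
Therefore $s=1$.

Conversely, let $x^*\in N_{\mathcal B}(S(r);\bar x)\cap(-\Sigma)$, $B\in\mathcal B$ and $\epsilon\in(0,1)$. Put $M:=2+\sup_B|x^*|$ and $\eta:=\epsilon/(4M)$. Choose $w_0\in\Omega$ with $\langle-x^*,w_0\rangle\ge1-\eta$, and take $Q$ from Definition 3.1 for $y^*=-x^*$ and $c=1+\eta$. The set $B':=B+[-M,M](Q\cup\{w_0\})$ belongs to $\mathcal B$. So there are $V'\in\mathcal N(0)$ and $\delta>0$ such that
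$$h'\in B'+V',\quad 0<t<\delta,\quad \bar x+th'\in S(r)\quad\Longrightarrow\quad\langle x^*,h'\rangle\le\epsilon/4. \tag{2}$$
Choose a balanced $V\in\mathcal N(0)$ with $V+MV\subset V'$ and $|x^*|\le\eta$ on $V$.

Suppose that (1) fails for $T$ at some $h\in B+V$ and $t\in(0,\delta)$. With $\alpha:=\langle x^*,h\rangle-\epsilon$, we then have $T(\bar x+th)<r+t\alpha$ and $|\alpha|\le M$.

If $\alpha\le0$, put $h':=h+\alpha w_0$. Lemma 2.1(a) gives $\bar x+th'\in S(r)$, while
$$\langle x^*,h'\rangle\ge\alpha+\epsilon+|\alpha|(1-\eta)\ge3\epsilon/4.$$

If $\alpha>0$, Lemma 2.1(c) gives $w\in\Omega$ with $\bar x+th+t\alpha w\in S(r)$. Write $w=q+v+k$ as before and put $h':=h+\alpha(q+v)$. Lemma 2.1(b) gives $\bar x+th'\in S(r)$, while
$$\langle x^*,h'\rangle\ge\alpha+\epsilon-\alpha(1+2\eta)\ge\epsilon/2.$$

In both cases $h'\in B'+V'$, which contradicts (2). Hence $x^*\in\partial_{\mathcal B}T(\bar x)$. □

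## 4. The Clarke case

For an admissible point $\bar x$, put $p:=T^\uparrow(\bar x;\cdot)$ and $P:=\operatorname{epi}p$. The next lemma replaces the weak star compactness argument of [2, Corollary 4.5], which needs calmness, by the classical multiplier argument under a Slater condition. The separation takes place in $\mathbb R^2$, so $E$ need not be locally convex.

**Lemma 4.1.** *Let $\bar x$ be admissible.*

(a) *$(-w,1)\in P$ for all $w\in\Omega$. In particular, $\sigma_\Omega(-x^*)\le1$ for all $x^*\in\partial^CT(\bar x)$.*

(b) *Suppose that $0\notin\partial^CT(\bar x)$. Then $\{p\le0\}\subset T^C(S(r);\bar x)$. Moreover, for each $x^*\in N^C(S(r);\bar x)$ there is $\lambda\ge0$ with*
$$\langle x^*,h\rangle\le\lambda\alpha\qquad\text{for all }(h,\alpha)\in P. \tag{3}$$

**Proof.** Part (a) follows from Lemma 2.1(a).

For (b), suppose first that $p(h)<0$, and let $H\in\mathcal N(h)$. Take $\alpha=r$ in the definition of $p$. For all $x\in S(r)$ near $\bar x$ and all small $t>0$, we obtain $h'\in H$ with $T(x+th')<r$. Thus $h\in T^C(S(r);\bar x)$.

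Since $0\notin\partial^CT(\bar x)$, there is $(h_0,\alpha_0)\in P$ with $\alpha_0<0$. If $p(h)\le0$, then $p(h+sh_0)<0$ for all $s>0$. The Clarke cone is closed, so it contains $h$.

Now let $x^*\in N^C(S(r);\bar x)$. The convex cone $\{(\langle x^*,h\rangle,\alpha):(h,\alpha)\in P\}\subset\mathbb R^2$ misses the open quadrant $(0,\infty)\times(-\infty,0)$. Separation gives $\mu,\lambda\ge0$, not both zero, with $\mu\langle x^*,h\rangle\le\lambda\alpha$ on $P$. Evaluating at $(h_0,\alpha_0)$ shows that $\mu>0$, and (3) follows on dividing by $\mu$. □

The following theorem contains Theorem 4.8 in [2].

**Theorem 4.2.** *Let $E$ be a Hausdorff topological vector space and let $\bar x$ be admissible.*

(a) *If $\partial^CT(\bar x)\subset-\Sigma$, then $N^C(S(r);\bar x)\cap(-\Sigma)\subset\partial^CT(\bar x)$.*

(b) *If $T$ is directionally regular at $\bar x$, then (C) holds if and only if $\partial^CT(\bar x)\subset-\Sigma$. In that case $S(r)$ is tangentially regular at $\bar x$.*

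(c) *Formula (C) holds if $T$ is directionally regular at $\bar x$ and either $\pi_{S,\Omega}(\bar x)\neq\emptyset$ or $\Omega$ is compactly reducible.*

**Proof.** (a) Since $0\notin\Sigma$, Lemma 4.1(b) applies. Let $x^*\in N^C(S(r);\bar x)\cap(-\Sigma)$ and let $\lambda$ satisfy (3). Lemma 4.1(a) gives $\lambda\ge\sigma_\Omega(-x^*)=1$. Hence $x^*/\lambda\in\partial^CT(\bar x)\subset-\Sigma$, which forces $\lambda=1$.

(b) By the definitions and regularity,
$$T^C(S(r);\bar x)\subset K(S(r);\bar x)\subset\{T^H(\bar x;\cdot)\le0\}=\{p\le0\}.$$
Hence $\partial^CT(\bar x)\subset N^C(S(r);\bar x)$, and the equivalence follows from (a). If $\partial^CT(\bar x)\subset-\Sigma$, Lemma 4.1(b) shows that all the displayed sets coincide.

(c) By regularity, $\partial^CT(\bar x)=\partial^HT(\bar x)$. If $\Omega$ is compactly reducible, this set lies in $-\Sigma$ by Theorem 3.2.

If $u\in\pi_{S,\Omega}(\bar x)$, put $w_0:=(u-\bar x)/r$. Then $\rho_\Omega(w_0)=1$, and for $0<t<r$,
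$$T(\bar x+tw_0)\le\rho_\Omega((r-t)w_0)=r-t.$$
So $\langle-x^*,w_0\rangle\ge1$ for every $x^*\in\partial^HT(\bar x)$. Since $[0,1)w_0\subset\Omega$, we get $\sigma_\Omega(-x^*)\ge1$, and Lemma 4.1(a) gives equality.

In both cases (b) applies. □

Among compact dynamics, regularity is dispensable only for the one-directional dynamics, which are studied in [15].

**Proposition 4.3.** *Let $E$ be locally convex and $\Omega$ compact. Then (C) holds for all closed targets at all admissible points if and only if $\Omega=[0,v]$ for some $v\in E$.*

**Proof.** Suppose that (C) always holds and that $\Omega\ne\{0\}$. Given $y_1^*,y_2^*\in\Sigma$, let $g:=\max\{y_1^*,y_2^*\}$ and $S:=\{g\ge1\}$. Then $T=(1-g)^+$ is Lipschitz, and
$$T^\uparrow(0;h)\ge\lim_{t\downarrow0}t^{-1}[T(0)-T(-th)]=g(-h).$$
Thus $-[y_1^*,y_2^*]\subset\partial^CT(0)\subset-\Sigma$. So $\Sigma$ is convex, and $\sigma_\Omega$ is additive on $\{\sigma_\Omega>0\}$.

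Choose $y^*\in\Sigma$ and $v\in\Omega$ with $\langle y^*,v\rangle=1$. If $\sigma_\Omega(z^*)>0$, then for small $s>0$,
$$1=\sigma_\Omega(y^*-sz^*)+s\sigma_\Omega(z^*)\ge1-s\langle z^*,v\rangle+s\sigma_\Omega(z^*).$$
Hence $\sigma_\Omega\le\max\{0,\langle\cdot,v\rangle\}$, and so $\Omega=[0,v]$.

Conversely, let $\Omega=[0,v]$, let $S$ be closed and let $\bar x$ be admissible. There is $X\in\mathcal N(\bar x)$ such that $X+[0,r/2]v$ misses $S$. Therefore
$$T(x+sv)\le T(x)-s\qquad(x\in X,\ s\le r/2). \tag{4}$$
This gives $p(v)\le-1$. With Lemma 4.1(a), we obtain $\partial^CT(\bar x)\subset-\Sigma$. By Theorem 4.2(a), it remains to show that $p(h)\le0$ for $h\in T^C(S(r);\bar x)$.

Let $H\in\mathcal N(h)$, shrunk so that $x'+tH\subset X$ for $x'$ near $\bar x$ and small $t>0$. If $(x,\alpha)\in\operatorname{epi}T$ is near $(\bar x,r)$, then $x':=x+(\alpha-r)v$ is near $\bar x$ and lies in $S(r)$ by (4). For small $t>0$ there is thus $h'\in H$ with $x'+th'\in S(r)\cap X$. Applying (4) with $s=r-\alpha$ gives $T(x+th')\le\alpha$. Hence $p(h)\le0$. □

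## 5. The case of bounded dynamics

The counterexamples to the formulas at regular points all come from the next lemma. Convex functions like the function $g$ below were used by Borwein and Fabian [1] to separate Gâteaux from Fréchet differentiability. In this lemma $\Omega$ need not be bounded.

**Lemma 5.1.** *Let $E$ be locally convex and let $F\supset\Omega$ be a closed linear subspace. Let $(y_n^*)\subset F^*$ be equicontinuous and converge pointwise on $F$ to $y^*$, with $\sigma_\Omega(y_n^*)=1$ for all $n$. Put*
$$g(x):=\sup_{n\ge1}\big(\langle y_n^*,x\rangle-1/n\big)\quad(x\in F),\qquad S:=\{x\in F:g(x)\ge1\}.$$
*Then $S$ is nonempty and closed, $T(0)=1$, and $T$ is lower semicontinuous and directionally regular at $0$, with*
$$\partial^CT(0)=\partial^HT(0)=\{x^*\in E^*:x^*|_F=-y^*\}\ne\emptyset.$$
*If $F=E$, then $T$ is globally Lipschitz. If, in addition, $E$ is normed and $y_n^*\to y^*$ in norm, then $-y^*\in\partial^FT(0)$.*

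**Proof.** Let $\nu$ be a continuous seminorm on $F$ with $|y_n^*|\le\nu$ for all $n$. Then $g(0)=0$ and $|g(x)-g(x')|\le\nu(x-x')$, so $S$ is closed. For $x\in F$ and $t>0$ we have $\sup_{w\in\Omega}g(x+tw)=g(x)+t$. Hence $S\neq\emptyset$, $T=(1-g)^+$ on $F$, and $T=+\infty$ outside $F$.

Fix $h\in F$ and $\epsilon>0$. Choose $m$ with $|\langle y_n^*-y^*,h\rangle|\le\epsilon$ for $n>m$. On $U:=\{x\in F:\nu(x)<1/(2m)\}$, the first $m$ terms of the supremum are smaller than $-1/(2m)$, whereas $|g|<1/(2m)$. So on $U$ we have $T=1-g$, and the supremum may be taken over $n>m$. Consequently, whenever $t>0$ and $x,\,x+th'\in U$,
$$|T(x+th')-T(x)+t\langle y^*,h\rangle|\le t\big(\epsilon+\nu(h'-h)\big).$$

This gives $-\langle y^*,h\rangle\le T^H(0;h)\le T^\uparrow(0;h)\le-\langle y^*,h\rangle$. For $h\notin F$, both derivatives equal $+\infty$, because $F$ is closed. The description of the subdifferentials follows, and they are nonempty by the Hahn–Banach theorem.

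In the last case of the statement, choose $m$ with $\|y_n^*-y^*\|\le\epsilon$ for $n>m$. Then $|T(x)-1+\langle y^*,x\rangle|\le\epsilon\|x\|$ on $U$. □

To apply the lemma, we need weak star null sequences that do not tend to zero uniformly on $\Omega$. These may not exist in $E^*$: by Phillips' lemma, this is what happens for the unit ball of $c_0$ in $\ell^\infty$. They do exist, however, on the closed span of any bounded set that is not precompact.

When $A$ is the unit ball, the next lemma is the Josefson–Nissenzweig theorem [7, Chapter XII]. Its proof combines arguments of Bourgain and Diestel [4] (Case 1) and of Hagler and Johnson [9] (Case 2). We give the details because we know of no reference for this form.

**Lemma 5.2.** *Let $A$ be a bounded subset of a Banach space $X$. Suppose that $A$ is not relatively compact and that its linear span is dense. Put $|f|_A:=\sup_{a\in A}|\langle f,a\rangle|$ for $f\in X^*$. Then there is a bounded weak star null sequence $(z_n^*)$ in $X^*$ with $\inf_n|z_n^*|_A>0$.*

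**Proof.** *Case 1: $A$ contains a sequence $(a_n)$ equivalent to the unit vector basis of $\ell^1$.* Let $(r_n)$ be the Rademacher functions. Since $L^\infty[0,1]$ is injective, the map $a_n\mapsto r_n$ extends to a bounded operator $U:X\to L^\infty[0,1]$. Put $\langle z_n^*,x\rangle:=\int_0^1r_n\,Ux$. This sequence is bounded, it is weak star null by Bessel's inequality, and $\langle z_n^*,a_n\rangle=1$.

*Case 2: $A$ contains no such sequence.* By density, it suffices to find a bounded sequence in $X^*$ that tends to $0$ pointwise on $A$ and is bounded away from $0$ in $|\cdot|_A$.

The restriction map $X^*\to\ell^\infty(A)$ is the adjoint of the noncompact operator $\ell^1(A)\to X$, $e_a\mapsto a$. By Schauder's theorem, it is not compact. Hence there are $f_n\in X^*$ with $\|f_n\|\le1$ and $\inf_{n\ne m}|f_n-f_m|_A>0$.

By Rosenthal's theorem [17], we may assume that $(f_n|_A)$ is either weakly Cauchy in $\ell^\infty(A)$ or equivalent to the unit vector basis of $\ell^1$. In the first situation, $z_n^*:=f_{2n}-f_{2n+1}$ works. So assume that
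$$\Big|\sum\lambda_nf_n\Big|_A\ge c\sum|\lambda_n|$$
for some $c>0$ and all finite families of scalars.

A *block* of $(f_n)$ is a sequence $g_j=\sum_{n\in I_j}\lambda_nf_n$, where $I_1<I_2<\cdots$ are finite sets and $\sum_{n\in I_j}|\lambda_n|=1$. A block of a block is a block. Every block $g=(g_j)$ satisfies $\|g_j\|\le1$ and $|g_j|_A\ge c$. It is therefore enough to find a block for which
$$d(g):=\sup_{a\in A}\limsup_j|\langle g_j,a\rangle|=0.$$

The number $d(g)$ does not increase on passing to a block, and it does not depend on finitely many terms. Starting from $g^{(0)}=(f_n)$, choose a block $g^{(m+1)}$ of $g^{(m)}$ whose value of $d$ is within $2^{-m}$ of the infimum over all blocks of $g^{(m)}$. Let $g_m$ be a term of $g^{(m)}$, chosen so that the supports of $g_1,g_2,\dots$ are successive.

For each $m$, a tail of $g=(g_m)$ is a block of $g^{(m)}$. So every block $g'$ of $g$ satisfies
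$$d(g')\le d(g)\le d(g^{(m+1)})\le d(g')+2^{-m}.$$
Thus all blocks of $g$ have the same value $d:=d(g)$.

Suppose that $d>0$. We construct points $a_k\in A$ and infinite sets $N_s\subset\mathbb N$, indexed by finite sequences $s$ of signs. The sets are pairwise disjoint for each length of $s$, they decrease as $s$ is extended, and
$$s_k\langle g_n,a_k\rangle\ge d/2\qquad(s\in\{\pm1\}^k,\ n\in N_s). \tag{5}$$
Start with $N_\emptyset=\mathbb N$. Given the sets of level $k-1$, choose distinct integers $n_j(s,\theta)\in N_s$, for $s\in\{\pm1\}^{k-1}$ and $\theta=\pm1$, so that
$$g_j':=2^{-k}\sum_{s,\theta}\theta\,g_{n_j(s,\theta)}$$
is a block of $g$.

Let $\eta:=2^{-k-2}d$. Since $d(g')=d$, there are $a_k\in A$, a sign $\kappa$ and an infinite set $J$ with $\kappa\langle g_j',a_k\rangle>d-\eta$ for $j\in J$. After removing finitely many $j$ from $J$, all the numbers $|\langle g_{n_j(s,\theta)},a_k\rangle|$ are at most $d+\eta$. Hence, for $j\in J$,
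$$\kappa\theta\langle g_{n_j(s,\theta)},a_k\rangle>2^k(d-\eta)-(2^k-1)(d+\eta)>d/2.$$
Setting $N_{(s,\kappa\theta)}:=\{n_j(s,\theta):j\in J\}$ completes the step.

Given scalars $\mu_1,\dots,\mu_k$, let $s$ be their sequence of signs and take $n\in N_s$. By (5),
$$\Big\|\sum\mu_ia_i\Big\|\ge\Big\langle g_n,\sum\mu_ia_i\Big\rangle\ge\frac d2\sum|\mu_i|.$$
This contradicts the assumption of Case 2. Thus $d=0$. □

We can now show that compactness is the exact substitute for a nearest point. No separability or metrizability is assumed.

**Theorem 5.3.** *Let $E$ be a Hausdorff locally convex space and let $\Omega$ be bounded.*

(1) *If $\Omega$ is not precompact, there is a closed target $S$ with the following properties. The function $T$ is lower semicontinuous, $T(0)=1$, and $T$ is directionally regular at $0$. At $\bar x=0$, the two sides of (C) are nonempty and disjoint, and so are the two sides of (H). If the span of $\Omega$ is dense in $E$, then $T$ can be taken globally Lipschitz.*

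(2) *If $\Omega$ is complete, the following are equivalent:*

- (a) *$\Omega$ is compact;*
- (b) *(H) holds for every closed target at every admissible point;*
- (c) *(C) holds for every closed target at every admissible point where $T$ is directionally regular.*

**Proof.** (1) Let $F$ be the closed span of $\Omega$. Choose a continuous seminorm $\nu$ for which $\Omega$ is not totally bounded. Apply Lemma 5.2 to the image of $\Omega$ in the completion of $(F/\ker\nu,\nu)$. After changing signs and multiplying by bounded factors, we obtain an equicontinuous sequence $(z_n^*)\subset F^*$ that tends to $0$ pointwise and satisfies $\sigma_\Omega(z_n^*)=1$.

Put $y^*:=z_1^*/2$ and $L:=\sup_\Omega|y^*|$. The continuous function $\lambda\mapsto\sigma_\Omega(y^*+\lambda z_n^*)$ equals $1/2$ at $0$ and is at least $\lambda-L$ for $\lambda\ge0$. It therefore equals $1$ at some $\lambda_n\in(0,L+1]$.

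Apply Lemma 5.1 to $y_n^*:=y^*+\lambda_nz_n^*$. The set $\partial^CT(0)=\partial^HT(0)$ is nonempty, and each of its elements $x^*$ satisfies $\sigma_\Omega(-x^*)=1/2$. So it misses the right-hand sides of (C) and (H). These right-hand sides contain $2x^*$, because
$$\partial^HT(0)\subset K(S(1);0)^-\subset N^C(S(1);0).$$

(2) Theorems 3.2 and 4.2 show that (a) implies (b) and (c). By (1), either of (b) and (c) implies that $\Omega$ is precompact. A complete precompact set is compact. □

Taking $\Omega$ to be the unit ball, we see when the nearest point assumption of [5] is needed for (C).

**Corollary 5.4.** *A normed space is finite dimensional if and only if*
$$\partial^Cd_S(\bar x)=N^C(S(r);\bar x)\cap\{x^*:\|x^*\|=1\}$$
*for every nonempty closed set $S$ and every $\bar x\notin S$ at which $d_S$ is directionally regular.*

## 6. The case of unbounded dynamics

In this section $\Omega$ is closed. We put $D:=\{y^*\in E^*:\sigma_\Omega(y^*)<\infty\}$, and $\tau$ denotes the topology on $E^*$ of uniform convergence on the members of $\mathcal B$.

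**Lemma 6.1.** *Suppose that $E$ is a Fréchet space and $\mathcal B$ consists of the compact sets, or that $E$ is a Banach space and $\mathcal B$ consists of the bounded sets. If $\Sigma$ is $\tau$-closed, then $D=(\Omega_\infty)^-$, the function $\sigma_\Omega$ is $\tau$-continuous on $D$, and $\Omega$ is $\mathcal B$-reducible.*

**Proof.** Let a net $(y_i^*)\subset D$ converge to $y^*$ in $\tau$, and suppose that $\sigma_\Omega(y_i^*)\to\gamma\in[0,\infty]$. If $\gamma=0$, then $\sigma_\Omega(y^*)=0$ by lower semicontinuity. If $\gamma>0$, the functionals $y_i^*/\sigma_\Omega(y_i^*)$ eventually lie in $\Sigma$ and converge to $y^*/\gamma$, read as $0$ when $\gamma=\infty$. Hence $\gamma<\infty$ and $\sigma_\Omega(y^*)=\gamma$. Applying this to subnets shows that $D$ is $\tau$-closed and that $\sigma_\Omega$ is $\tau$-continuous on $D$.

The convex cone $D$ is also weak star closed. In the first case this follows from the Mackey–Arens theorem, since $\tau$ is compatible with the duality. In the second case, continuity at $0$ gives $\sigma_\Omega\le C\|\cdot\|$ on $D$ for some $C$. So $D$ meets the dual unit ball in the weak star closed set $\{\sigma_\Omega\le C,\ \|\cdot\|\le1\}$, and the Krein–Šmulian theorem applies. Since $D^-=\Omega_\infty$, the bipolar theorem gives $D=(\Omega_\infty)^-$.

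Fix $y^*\in D$ and $c>\sigma_\Omega(y^*)$, so that $c>0$. Continuity at $0$ and at $y^*$ yields a closed absolutely convex $B\in\mathcal B$ such that, for $z^*\in D$,
$$\sigma_\Omega(z^*)\le\sigma_B(z^*),\qquad\text{and}\qquad\sigma_B(z^*-y^*)\le1\ \Longrightarrow\ \sigma_\Omega(z^*)\le c.$$
With $N:=1+\sigma_B(y^*)$, we claim that
$$\sigma_\Omega(z^*)\le\lambda c+N\sigma_B(z^*-\lambda y^*)\qquad(z^*\in D,\ \lambda\ge0). \tag{6}$$
If $\sigma_B(z^*-\lambda y^*)<\lambda$, then $\sigma_\Omega(z^*)\le\lambda c$. Otherwise,
$$\sigma_\Omega(z^*)\le\sigma_B(z^*-\lambda y^*)+\lambda\sigma_B(y^*)\le N\sigma_B(z^*-\lambda y^*).$$
This proves (6).

Let $Q:=\{x\in NB:\langle y^*,x\rangle\le c\}\in\mathcal B$. The origin is a Slater point for this constraint. By Lagrange duality, the infimum over $\lambda\ge0$ of the right-hand side of (6) equals $\sigma_Q(z^*)$. Thus $\sigma_\Omega\le\sigma_Q$ on $(\Omega_\infty)^-$, that is, $\sigma_\Omega\le\sigma_{Q+\Omega_\infty}$ on $E^*$. Hence $\Omega\subset\operatorname{cl}(Q+\Omega_\infty)$. □

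In $\mathbb R^n$, the link between approximation by a compact set plus a cone and continuity of the support function on its domain is known; see Dörfler and Löhne [8]. Weak star sequential continuity of $\sigma_\Omega$ also appears as a sufficient condition for limiting subgradient formulas in [14, Theorem 5.4]. The next theorem shows that conditions of this kind are exactly what (C) and (H) require.

**Theorem 6.2.** *Let $E$ be a separable Fréchet space and let $\Omega$ be closed. The following are equivalent:*

(a) *$\Omega$ is compactly reducible;*

(b) *for each $V\in\mathcal N(0)$ there is a finite set $A\subset\Omega$ with $\Omega\subset A+\Omega_\infty+V$;*

(c) *$\Sigma$ is weak star sequentially closed;*

(d) *(H) holds for every closed target at every admissible point;*

(e) *(C) holds for every closed target at every admissible point where $T$ is directionally regular.*

**Proof.** By Theorems 3.2 and 4.2, (a) implies (d) and (e). Weak star convergent sequences in $E^*$ are equicontinuous. So if (c) fails, Lemma 5.1 with $F=E$ gives a target for which both (d) and (e) fail.

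(c) ⇒ (a). For $V\in\mathcal N(0)$, the polar $V^\circ$ is weak star compact and metrizable, so $\Sigma\cap V^\circ$ is weak star closed. By the Banach–Dieudonné theorem [18, IV.6.3], the topology $\tau$ of compact convergence is the finest topology that agrees with the weak star topology on all these polars. Hence $\Sigma$ is $\tau$-closed, and Lemma 6.1 applies.

(c) ⇒ (b). Let $V\in\mathcal N(0)$ be absolutely convex. By the previous paragraph and Lemma 6.1, the set $D\cap V^\circ$ is weak star compact and $\sigma_\Omega$ is weak star continuous on it. The continuous functions $\sigma_A$, for finite $A\subset\Omega$, increase pointwise to $\sigma_\Omega$. Dini's theorem gives a finite $A$ with $\sigma_\Omega\le\sigma_A+1$ on $D\cap V^\circ$.

By homogeneity, $\sigma_\Omega\le\sigma_A+\sigma_V$ on $D=(\Omega_\infty)^-$. Therefore
$$\Omega\subset\operatorname{cl}(\operatorname{co}A+\Omega_\infty+V)\subset A'+\Omega_\infty+3V$$
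for a finite set $A'\subset\operatorname{co}A\subset\Omega$. This proves (b).

(b) ⇒ (c). Let $(y_n^*)\subset\Sigma$ converge weak star to $y^*$, and let $\epsilon>0$. Choose $V\in\mathcal N(0)$ on which all $|y_n^*|\le\epsilon$, and take $A$ from (b). Since $y_n^*\le0$ on $\Omega_\infty$, we have $1\le\sigma_A(y_n^*)+\epsilon$. In the limit, $1\le\sigma_\Omega(y^*)+\epsilon$. Lower semicontinuity gives $\sigma_\Omega(y^*)\le1$, so $y^*\in\Sigma$. □

The corresponding result for (F) gives the exact range of the formula of [19] in Banach spaces.

**Theorem 6.3.** *Let $E$ be a Banach space and let $\Omega$ be closed. The following are equivalent:*

(a) *$\Omega$ is boundedly reducible;*

(b) *$\Sigma$ is norm closed;*

(c) *(F) holds for every closed target at every admissible point.*

**Proof.** Theorem 3.2 gives (a) ⇒ (c), the last assertion of Lemma 5.1 gives (c) ⇒ (b), and Lemma 6.1 gives (b) ⇒ (a). □

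For instance, in $\mathbb R^2$ the set $\{(a,b):b\ge\sqrt{1+a^2}-2\}$ satisfies the conditions of both theorems, although it is not the sum of a compact set and a cone. The set $\{(a,b):b\ge a^2-1\}$ does not satisfy them: here $\sigma_\Omega(1,-s)=s+1/(4s)$ for $s>0$, so $0\in\operatorname{cl}\Sigma$.

Unlike Theorem 5.3, Theorem 6.2 depends on separability.

**Example 6.4.** Let $E=\ell^\infty$ and $\Omega=\{x:\|x^-\|_2\le1\}$, where $x^-$ is the negative part of $x$. This set is closed and convex, with $\rho_\Omega(x)=\|x^-\|_2$ and $\Omega_\infty=\ell^\infty_+$. The vectors $-e_n$ show that condition (b) of Theorem 6.2 fails. We show that (e) holds. By Theorem 4.2(b) and Lemma 4.1(a), it suffices to prove that $\sigma_\Omega(-x^*)\ge1$ for $x^*\in\partial^HT(\bar x)$.

By scaling, assume that $r=1$. Choose $s_n\in S$ such that $u_n:=(s_n-\bar x)^-$ satisfies $\|u_n\|_2\to1$ and $\|u_n\|_2\le2$. Then
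$$T(\bar x-y)\le\|(u_n-y)^+\|_2\qquad(y\in E).$$
If $(u_n)$ has a cluster point $u$ in $\ell^2$, then $T(\bar x-tu)\le1-t$ for $0<t<1$. Hence $\langle x^*,u\rangle\ge1$, and $-u\in\Omega$ gives the conclusion.

Otherwise, along a subsequence there are $b>0$ and disjoint finite sets $I_n$ with $\|u_n1_{I_n}\|_2\ge b$. For an infinite set $J$ of indices, let $y_J$ be the characteristic function of $\bigcup_{n\in J}I_n$. For $n\in J$ and $0<t<1$, we have $(u_n-2t)^+\le(1-t)u_n$ on $I_n$. Therefore $T(\bar x-2ty_J)^2\le1-tb^2$, and so $\langle x^*,y_J\rangle\ge b^2/4$. Summing over $m$ disjoint infinite sets $J$ gives $\|x^*\|\ge mb^2/4$ for every $m$, which is impossible.

## 7. Applications to Normal and Subdifferential regularity in normed vector spaces

Following [3], we call $T$ *Fréchet subdifferentially regular* at $\bar x$ if $\partial^FT(\bar x)=\partial^CT(\bar x)$. A set is *Fréchet normally regular* at a point if its Fréchet and Clarke normal cones there coincide. The implication (a) ⇒ (b) below extends Theorem 5.8(1) and Proposition 5.9 in [2]. It needs no calmness, nearest point, directional Lipschitz property or reflexivity.

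**Theorem 7.1.** *Let $E$ be a normed space and let $\Omega$ be boundedly reducible, for instance bounded. Let $\bar x$ be admissible with $\partial^CT(\bar x)\ne\emptyset$. The following are equivalent:*

(a) *$T$ is Fréchet subdifferentially regular at $\bar x$;*

(b) *$S(r)$ is Fréchet normally regular at $\bar x$, and (C) holds.*

*These conditions imply*

(c) *$S(r)$ is Fréchet normally regular at $\bar x$, and $T$ is directionally regular at $\bar x$.*

*All three are equivalent if $\pi_{S,\Omega}(\bar x)\ne\emptyset$ or if $\Omega$ is compactly reducible.*

**Proof.** Formula (F) holds by Theorem 3.2, so (b) implies (a).

Assume (a). The function $p=T^\uparrow(\bar x;\cdot)$ is proper, lower semicontinuous and sublinear. It is therefore the support function of $\partial^CT(\bar x)=\partial^FT(\bar x)$, and hence $p\le T^H(\bar x;\cdot)$. So $T$ is directionally regular at $\bar x$. By (F) we have $\partial^CT(\bar x)\subset-\Sigma$, and Theorem 4.2(b) gives (C).

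Let $x^*\in N^C(S(r);\bar x)$, take $\lambda$ as in (3), and fix $x_0^*\in\partial^CT(\bar x)$. For $s>0$,
$$\frac{x^*+sx_0^*}{\lambda+s}\in\partial^CT(\bar x)=\partial^FT(\bar x)\subset N^F(S(r);\bar x).$$
The last set is a norm closed cone, so it contains $x^*$. The inclusion $N^F\subset N^C$ always holds. This proves (b) and (c).

Under either additional assumption, (c) implies (b) by Theorem 4.2(c). □
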